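# On the Overlap Needed for Information Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Information regularization penalizes the mutual information between examples and labels inside small overlapping regions. Its continuum limit, the density-weighted Fisher information, was derived for a fixed conditional and for coverings whose overlap grows without bound. We ask how much overlap is needed when the conditional is optimized. We show that the optimizer evades a fraction of the penalty that depends only on the covering. For $m$ diagonally shifted grids of cubes this fraction is exactly $1/m^2$ in every dimension, and two grids already give the Fisher regularizer up to a constant factor. No convex shape achieves less than $c/m^2$ with $m$ regions over each point, where $c$ is universal. Polytopes attain this rate up to logarithms. For balls, and all smooth positively curved regions, the best fraction is $m^{-1-\Theta(1/d)}$.

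## 1 INTRODUCTION

Information regularization (Szummer and Jaakkola, 2003) uses a known marginal $p(x)$ to constrain a conditional $h(y|x)$. One covers the data space with small regions $Q$ and charges $p(Q)I_Q$ for each, where $I_Q$ is the mutual information between example and label within $Q$. Corduneanu and Jaakkola (2003) let the regions shrink and obtain the regularizer $\int p\,\mathrm{Tr}[F]$, where $F=\sum_y\nabla h(y|x)\nabla h(y|x)^T/h(y|x)$ is the Fisher information.

Their derivation suggests two rules for building a covering. First, the shape of a region matters only through its covariance, so balls and cubes are interchangeable. Second, neighboring regions should overlap almost completely. Their own covering puts $n^d$ cubes over each point of $\mathbb R^d$ and sends $n$ to infinity.

That derivation holds the conditional fixed. A learner can adapt the conditional to the covering, and a staircase that follows the region boundaries costs less than the smooth function it approximates. If the regions are disjoint it costs nothing. This raises our question: *with at most $m$ regions over each point, how much of the penalty can be evaded, and does the shape of the regions matter?*

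We call the evaded fraction the *deficit*. The smallest deficits are as follows.

| Region | Lower bound | Upper bound |
|---|---|---|
| any convex body | $c/m^2$, $c$ universal | |
| cube | $1/m^2$ if the overlap is constant | $1/m^2$ |
| polytope | $c/m^2$ | $C(\log m)^{2d-2}/m^2$ |
| ball, or any curved body | $c\,m^{-1-\beta}$ for every $\beta>\frac2{d+1}$ | $C\,m^{-1-1/d}$ |

Both rules therefore need revision. Of the $n^d$ cubes over a point, $n$ do the work of all. In high dimension, balls need almost the square of the overlap that cubes need, as the deficit tends to zero.

We know of no earlier treatment of the question, but several ingredients are borrowed. The limit in Section 2 is a homogenization result of a familiar kind (Alicandro and Cicalese, 2004); see Hraivoronska and Tse (2023) for Fisher information on tessellations. Diagonally shifted grids go back to Albus (1975). The closest precedent for the bound $c/m^2$ is (Thao and Vetterli, 1996), which counts the cells of hyperplane arrangements in oversampled quantization. Our bound covers all convex regions and is uniform in the dimension. The upper bounds for polytopes and curved bodies adapt classical lattice point arguments (Kendall, 1948; Skriganov, 1998). The lower bound for curved bodies starts from discrepancy theory (Beck, 1987; Montgomery, 1994). The results there use regions of several sizes, whereas a covering offers only one.

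## 2 REGULARIZATION WITH FINITE OVERLAP

Let $\mathcal X\subset\mathbb R^d$ be bounded, open and convex, let $p$ be continuous and positive on its closure, and let the label set be finite. A conditional is any measurable $h(y|x)$. As in (Corduneanu and Jaakkola, 2004), we write the local penalty as a minimum over label distributions $q$:

$$p(Q)I_Q(h)=\min_q\int_{Q\cap\mathcal X}p(x)\,\mathrm{KL}\big(h(\cdot|x)\,\|\,q\big)\,dx. \tag{1}$$

Fix a convex body $K$ with volume $|K|$, centroid $0$ and covariance $\Sigma$. The regions are $Q_z=K+z$ for $z\in Z$, where $Z$ is a finite union of cosets of its lattice of periods $\Lambda$. Let $N(x)$ count the regions containing $x$, and let $\bar N$ be its mean. Ignoring null sets, we require $N\ge1$ and call $\max N$ the *overlap*. The covering is *connected* if any two regions are joined by a chain of regions whose consecutive intersections have positive volume.

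At scale $\ell$ the regularizer is

$$R_\ell(h)=\frac1{\bar N\ell^2}\sum_{z\in Z}p(\ell Q_z)\,I_{\ell Q_z}(h).$$

For a fixed smooth positive $h$, the expansion of Corduneanu and Jaakkola (2003) gives $R_\ell(h)\to\frac12\int p\,\mathrm{Tr}[\Sigma F]$.

### 2.1 THE EFFECTIVE COVARIANCE

Let $\Phi(z,x)$ be unchanged when both arguments are shifted by an element of $\Lambda$. Write $\langle\Phi\rangle$ for its mean when $z$ is uniform in $Z/\Lambda$ and $x$ is uniform in $Q_z$. Equivalently,

$$\langle\Phi\rangle=\frac1{\bar N}\operatorname*{avg}_x\sum_{z:\,x\in Q_z}\Phi(z,x). \tag{2}$$

Assign to each region a point $a_z\in\mathbb R^d$ with $a_z-z$ periodic. Let $\bar a(x)$ be the mean of $a_z$ over the regions containing $x$, and put $\psi_z(x)=\bar a(x)-a_z$. Choose $a$ to minimize $\langle|\psi|^2\rangle$, which is a finite-dimensional least squares problem. The definition of $\bar a$ and the normal equations give

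$$\sum_{z:\,x\in Q_z}\psi_z(x)=0,\qquad\int_{Q_z}\psi_z(x)\,dx=0. \tag{3}$$

Thus $\psi$ is orthogonal to every periodic function of $x$ alone or of $z$ alone. We define the *effective covariance* and the *deficit* by

$$\Sigma^*=\langle\psi\psi^T\rangle,\qquad\epsilon=1-\tfrac1d\mathrm{Tr}[\Sigma^{-1}\Sigma^*].$$

Let $\bar z(x)$ be the mean of the centers of the regions containing $x$.

**Lemma 1** *We have $\Sigma-\Sigma^*\succeq\langle(x-\bar z)(x-\bar z)^T\rangle$, with equality if $Z$ is a lattice.*

**Proof** By (2), $\bar z-z$ is orthogonal to $x-\bar z$. Hence

$$\Sigma=\langle(x-\bar z)(x-\bar z)^T\rangle+\langle(\bar z-z)(\bar z-z)^T\rangle.$$

Now $\bar z-z=\psi+(\bar z-\bar a)+(a_z-z)$, and the last two terms are orthogonal to $\psi$. The second matrix therefore dominates $\Sigma^*$. If $Z$ is a lattice, then $a_z-z$ is constant and $\psi=\bar z-z$. □

### 2.2 THE LIMIT REGULARIZER

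Let $R^*(h)=\frac12\int p\,\mathrm{Tr}[\Sigma^*F]$ if every $\sqrt{h(y|\cdot)}$ is in the Sobolev space $H^1(\mathcal X)$, and $R^*(h)=\infty$ otherwise.

**Theorem 2** *For a connected covering, $\Sigma^*$ is positive definite and the following hold as $\ell\to0$.*

*(a) If $h_\ell\to h$ in $L^1$, then $\liminf R_\ell(h_\ell)\ge R^*(h)$.*

*(b) Every $h$ is the $L^1$ limit of some $h_\ell$ with $R_\ell(h_\ell)\to R^*(h)$.*

*(c) Every sequence with $R_\ell(h_\ell)$ bounded has an $L^1$-convergent subsequence.*

The proof is in Appendix A. In other words, $R_\ell$ Γ-converges to $R^*$. Let $L$ be a bounded loss that is continuous in $L^1$, such as the expected square loss, and let $\lambda>0$. Then near-minimizers of $L+\lambda R_\ell$ accumulate only at minimizers of $L+\lambda R^*$. The learner thus pays according to $\Sigma^*$ rather than $\Sigma$, for any marginal and any number of labels.

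## 3 COVERINGS BY CUBES

Let $K=[-\frac12,\frac12]^d$, so that $\Sigma=I/12$, and let $\mathbf 1=(1,\dots,1)$.

**Theorem 3** *Let $m\ge2$ and $Z=\mathbb Z^d+\frac1m\mathbb Z\,\mathbf 1$. This covering is connected, has $N\equiv m$, and satisfies*

$$\Sigma^*=(1-m^{-2})\,\Sigma.$$

*Every covering by translates of $K$ with $N\equiv m$ has $\epsilon\ge m^{-2}$.*

**Proof** The covering consists of $m$ partitions, so $N\equiv m$. The vectors $\mathbf 1/m$ and $\mathbf 1/m-e_i$ generate $Z$ and have maximum norm below $1$, so the covering is connected.

The $i$th coordinates of the centers of the cubes containing $x$ are the $m$ points of $\frac1m\mathbb Z$ within distance $\frac12$ of $x_i$. These points stay fixed while $x_i$ crosses an interval of length $1/m$, and their mean is the midpoint of that interval. Hence the coordinates of $x-\bar z$ are independent and uniform on $[-\frac1{2m},\frac1{2m}]$. Lemma 1 gives $\Sigma-\Sigma^*=I/(12m^2)$.

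Now take any covering with $N\equiv m$, and a generic line parallel to $e_i$. The cubes meet the line in unit intervals, whose left endpoints have density $m$. Since $N$ is constant, every right endpoint is also a left endpoint. The line thus splits into pieces of mean length at least $1/m$, and $\bar z$ is constant on each.

On a piece of length $t$, the integral of $(x_i-\bar z_i)^2$ is at least $t^3/12$. By Jensen's inequality its average along the line is at least $1/(12m^2)$. Sum over $i$ and apply Lemma 1. □

The covering of Corduneanu and Jaakkola (2003) is $Z=\frac1n\mathbb Z^d$. It has the same function $\bar z$, and hence the same limit, as $n$ diagonal shifts.

For $m=2$, intersecting cubes share only a fraction $2^{-d}$ of their volume. Nevertheless the limit is exactly $\frac1{32}\int p\,\mathrm{Tr}[F]$, and the constant can be absorbed into $\lambda$.

A deficit cannot always be absorbed in this way. For $Z=\frac12\mathbb Z\times\frac13\mathbb Z$, the same computation gives $\Sigma^*=\frac1{12}\mathrm{diag}(\frac34,\frac89)$. Isotropic regions can therefore produce a regularizer with a preferred direction.

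## 4 A BOUND FOR ALL CONVEX REGIONS

The deficit is invariant under linear maps, so from now on we take $\Sigma=I$. Lemma 1 then gives $d\epsilon\ge\langle|x-\bar z|^2\rangle$.

For lower bounds it is convenient to pass to finite families. Keep the $n$ regions whose centers lie in a large ball, choose one uniformly, and draw $X$ uniformly from it. Compute $N$ and $\bar z$ from the retained regions. Since $|X-\bar z(X)|\le\mathrm{diam}(K)$, boundary effects vanish as the ball grows, and

$$\mathrm E|X-\bar z(X)|^2\to\langle|x-\bar z|^2\rangle. \tag{4}$$

We will bound the left side for arbitrary finite families with $N\le m$.

We use the slicing theorem (Klartag and Lehec, 2025): *there is a universal $c>0$ such that every convex body in $\mathbb R^d$ with identity covariance has $|K|^{1/d}\ge c$.*

**Theorem 4** *There is a universal $c>0$ such that, in every dimension and for every convex body, every covering with overlap at most $m$ has $\epsilon\ge c/m^2$.*

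**Proof** Let $A$ be the list of the regions that contain $X$. We show that $A$ cannot locate $X$ well, because $A$ is cheap to describe once $X$ is known to relative precision $1/m$. Write $\mathsf H$ for entropy, discrete or differential.

The function $u\mapsto|K\cap(2u-K)|$ vanishes outside $K$ and has integral $2^{-d}|K|^2$. After translating $K$, we may therefore assume that $K_0=K\cap(-K)$ has $|K_0|\ge2^{-d}|K|$ (Stein, 1956).

Let $\delta=1/(2m+1)$. Let $V$ be an independent point uniform on $\delta K_0$, and let $W=X+V$. Since $A$ is a function of $X$,

$$\mathsf H(X|A)\ge\mathsf H(X|A,W)=\mathsf H(X|W)-\mathsf H(A|W). \tag{5}$$

*The first term.* Let $J$ be the region from which $X$ was drawn. It is independent of $V$, and given $J$ the point $W$ lies in a translate of $(1+\delta)K$. Hence

$$\mathsf H(W)-\mathsf H(X)=I(V;W)\le I(V;W|J)\le d\log(1+\delta)\le d\delta.$$

It follows that

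$$\mathsf H(X|W)=\mathsf H(V)+\mathsf H(X)-\mathsf H(W)\ge\log|K|+d\log(\delta/2)-d\delta.$$

*The second term.* Let $q(w)=\Pr[w-V\in K]$. By convexity, $q=1$ on $(1-\delta)K$ and $q=0$ outside $(1+\delta)K$. Also $\int q=|K|$.

Predict the event $X\in Q_z$ with probability $q(W-z)$. The total log-loss of these $n$ predictions bounds $\mathsf H(A|W)$. The losses are nonnegative and the density of $X$ is at most $m/(n|K|)$, so

$$\mathsf H(A|W)\le\frac m{|K|}\int\Big[q\log\frac1q+(1-q)\log\frac1{1-q}\Big]dw.$$

Since $q/|K|$ is a density on $(1+\delta)K$, the first summand integrates to at most $|K|\,d\log(1+\delta)$. The second is at most $q$ and vanishes on $(1-\delta)K$, so it integrates to at most $|K|(1-(1-\delta)^d)$. Thus $\mathsf H(A|W)\le2md\delta$.

Substituting both estimates into (5) gives

$$\mathsf H(X|A)\ge\log|K|-d\log\big(2e(2m+1)\big).$$

Now $\bar z(X)$ is a function of $A$, and the Gaussian maximizes entropy for a given second moment. Therefore

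$$\frac1d\,\mathrm E|X-\bar z(X)|^2\ge\frac{e^{2\mathsf H(X|A)/d}}{2\pi e}\ge\frac{|K|^{2/d}}{8\pi e^3(2m+1)^2}.$$

The slicing theorem and (4) complete the proof. □

## 5 FLAT AND CURVED REGIONS

We now ask which shapes come close to this bound. In this section $d\ge2$, and constants may depend on $K$. Let $\epsilon_K(m)$ be the infimum of the deficit over connected coverings with overlap at most $m$.

Put $k(x)=x\,1_K(x)$ and $\hat k(\xi)=\int k(x)e^{-i\xi\cdot x}dx$. The basic identity is

$$r(x):=\sum_zk(x-z)=N(x)\,\big(x-\bar z(x)\big). \tag{6}$$

Suppose $Z$ is a lattice, with dual $Z^*=\{\xi:\xi\cdot Z\subset2\pi\mathbb Z\}$. Let $S=\sum_{\xi\in Z^*\setminus\{0\}}|\hat k(\xi)|^2$. Lemma 1 and (2) give $d\epsilon=\bar N^{-1}\operatorname{avg}(|r|^2/N)$. Since $\hat k(0)=0$, Parseval's identity gives $\operatorname{avg}|r|^2=\bar N^2S/|K|^2$. Hence

$$\frac{\bar N}{\max N}\,S\le d|K|^2\epsilon\le\frac{\bar N}{\min N}\,S. \tag{7}$$

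If the covering radius of $Z$ tends to zero, then $N/\bar N\to1$ uniformly and the covering is eventually connected.

### 5.1 POLYTOPES

**Theorem 5** *If $K$ is a polytope, then $\epsilon_K(m)\le C(\log m)^{2d-2}/m^2$ for large $m$.*

**Proof** By Lemma 7 in Appendix B, $|\hat k|\le C\Psi$. Here $\Psi(\xi)$ is the maximum of $\prod_i(1+|\xi\cdot u_i|)^{-1}$ over finitely many bases $u_1,\dots,u_d$. Direct integration gives, for $0<t\le1$,

$$|\{\Psi>t\}|\le Ct^{-1}\log^{d-1}(e/t),\qquad\int_{\Psi\le t}\Psi^2\le Ct\log^{d-1}(e/t).$$

By Siegel (1945), there is a random lattice $Z^*$ of any given covolume $M$ such that $\mathrm E\sum_{\xi\ne0}f(\xi)=M^{-1}\int f$ for all measurable $f\ge0$. Take $t=C_1(\log M)^{d-1}/M$ with $C_1$ large. By Markov's inequality, some such lattice has no nonzero point in $\{\Psi>t\}$ and satisfies $S\le C(\log M)^{2d-2}/M^2$.

Since $\Psi(\xi)\ge c(1+|\xi|)^{-d}$, the length of the shortest nonzero vector of $Z^*$ tends to infinity with $M$. The product of this length and the covering radius of $Z$ is bounded in terms of $d$ (Banaszczyk, 1993). Thus $N/\bar N\to1$. Choose $M$ so that $\bar N=|K|M/(2\pi)^d$ equals $m/2$, and apply (7). □

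### 5.2 CURVED REGIONS

Call $K$ *curved* if its boundary is smooth with everywhere positive Gaussian curvature.

**Theorem 6** *Let $K$ be curved and $\beta>2/(d+1)$. For large $m$,*

$$c\,m^{-1-\beta}\le\epsilon_K(m)\le C\,m^{-1-1/d},$$

*where $c$ may depend on $\beta$. If $d\not\equiv3\pmod4$, every lattice covering with overlap at most $m$ has $\epsilon\ge c\,m^{-1-1/d}$.*

The difficulty in the lower bound is that $\hat k$ can vanish on infinitely many surfaces, and the centers might concentrate their spectrum there. We exclude this with a positive measure whose Fourier transform is negative near those surfaces.

**Proof** *Upper bound.* Take $Z=\delta\mathbb Z^d$, so that $\bar N=|K|\delta^{-d}$. Lemma 8(a) in Appendix B gives $S\le C\delta^{d+1}$. Apply (7) with $\bar N=m/2$.

*Lower bound.* Take a finite family of $n$ regions with $N\le m$, and let $\mu=\sum_z\delta_z$. By (6) and Plancherel's identity,

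$$\mathrm E|X-\bar z(X)|^2=\frac1{n|K|}\int\frac{|r|^2}N\ge\frac{c\,T}{nm},\qquad T=\int|\hat\mu|^2|\hat k|^2. \tag{8}$$

Fix $\alpha\in(0,1)$ and put $\tau=\frac{d-1}2+\alpha$. Lemma 8(c) provides a finite, even, positive measure $\nu$ and constants $s_0,c_0>0$ with the following properties. Whenever $|\xi|\ge s_0$, we have $|\hat\nu(\xi)|\le C|\xi|^{-\tau}$ and

$$|\hat k(\xi)|^2\ge c_0|\xi|^{-d-1}\quad\text{or}\quad\hat\nu(\xi)\le-c_0|\xi|^{-\tau}. \tag{9}$$

Let $\eta\ge0$ be an even Schwartz function with $\eta(0)=1$, whose transform is nonnegative and supported in the unit ball. For $R\ge\max(s_0,1)$, set $\eta_R(x)=R^d\eta(Rx)$ and

$$G=\eta_R+c_0^{-1}R^\tau\,\eta_R*\nu,\qquad\hat G(\xi)=\hat\eta(\xi/R)\big(1+c_0^{-1}R^\tau\hat\nu(\xi)\big).$$

Since $G\ge0$, keeping only the diagonal terms gives

$$nR^d\le\sum_{z,z'}G(z-z')=(2\pi)^{-d}\int|\hat\mu|^2\hat G. \tag{10}$$

Consider $s_0\le|\xi|\le R$. In the second case of (9), $\hat G(\xi)\le0$. In the first case,

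$$\hat G(\xi)\le C(R/|\xi|)^\tau\le C(R/|\xi|)^{d+1}\le CR^{d+1}|\hat k(\xi)|^2.$$

For $|\xi|\le s_0$ we use $\hat G\le CR^\tau$. Choose a ball $B\subset K$ centered at the origin, so small that $\hat1_B\ge|B|/2$ on $\{|\xi|\le s_0\}$. Since $\mu*1_B\le N\le m$,

$$\int_{|\xi|\le s_0}|\hat\mu|^2\le C\int(\mu*1_B)^2\le Cnm.$$

Now (10) becomes

$$nR^d\le CR^{d+1}T+CR^\tau nm.$$

Taking $R=C_1m^{1/(d-\tau)}$ with $C_1$ large yields $T\ge cn/R$. By (8) and (4), $\epsilon\ge c\,m^{-1-2/(d+1-2\alpha)}$. Choose $\alpha$ so small that $2/(d+1-2\alpha)\le\beta$.

*Lattices.* Let $w$ and $\phi$ be as in Lemma 8. If $\cos(t/2-\phi)=0$, then $\cos(t-\phi)=-\cos\phi$, which is nonzero for $d\not\equiv3\pmod4$. By periodicity, $|\cos(t/2-\phi)|+|\cos(t-\phi)|$ is bounded below. Lemma 8(b) then gives

$$|\hat k(\xi)|^2+|\hat k(2\xi)|^2\ge c|\xi|^{-d-1}$$

for all $|\xi|$ above some constant $s_1$.

Minkowski's theorem supplies a nonzero $\xi\in Z^*$ with $|\xi|\le C\bar N^{1/d}$. Replacing it by a multiple and enlarging $C$, we may assume $|\xi|\ge s_1$. Thus $S\ge c\bar N^{-1-1/d}$, and (7) gives $\epsilon\ge c\,m^{-1}\bar N^{-1/d}\ge c\,m^{-1-1/d}$. □

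The exceptional dimensions in the last step parallel those found by Parnovski and Sobolev (2001) for lattice points in balls.

## 6 DISCUSSION

We have determined how much overlap information regularization needs. Two grids of cubes recover the Fisher regularizer up to scale. To bring the deficit below $\epsilon$, it suffices to use $\lceil\epsilon^{-1/2}\rceil$ grids, where the original construction puts $\lceil\epsilon^{-1/2}\rceil^d$ cubes over each point. No convex shape improves on this by more than a universal factor. Balls need overlap at least $\epsilon^{-(d+1)/(d+3)+o(1)}$, which is of larger order in every dimension $d\ge2$.

The results have three limitations. For curved regions, a gap between the exponents $1+\frac1d$ and $1+\frac2{d+1}$ remains, except for lattice coverings with $d\not\equiv3\pmod4$. We treated only equally weighted translates of one body. Finally, the likelihood of finitely many labeled points is not continuous in $L^1$, so Theorem 2 does not apply to it. For $d\ge2$, isolated labels make gradient penalties degenerate for a separate reason (Nadler, Srebro, and Zhou, 2009).

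## A DERIVATION OF THE LIMIT

We prove Theorem 2. If $v^T\Sigma^*v=0$, then $v\cdot a_z$ takes equal values on overlapping regions, so it is constant by connectedness. Since $a_z-z$ is bounded, $v=0$. Thus $\Sigma^*$ is positive definite.

Below we write $u=x/\ell$. We use the fact that bounded periodic functions of $u$ converge weakly-* to their averages.

**Part (a).** The penalty (1) is the sum, over the functions $f=h_\ell(y|\cdot)$, of

$$\min_{q\ge0}\int_Qp\,\big[f\log(f/q)-f+q\big].$$

The bracket is nonnegative. Let $Q\subset\mathcal X$ and $p_Q=\min_Qp$. By Gibbs' inequality, for any bounded $\varphi$ this term is at least

$$p_Q\int_Qf\,\Big[\varphi-\log\operatorname*{avg}_Qe^\varphi\Big].$$

Fix a smooth vector field $g$ with compact support in $\mathcal X$. On $Q=\ell Q_z$ take $\varphi=\ell\,g(\ell z)\cdot\psi_z(u)/p_Q$. For small $\ell$, all regions with $g(\ell z)\ne0$ lie in $\mathcal X$, and we discard the others. By (3), $\varphi$ has mean zero. With $\Sigma_z=\operatorname{avg}_{Q_z}\psi_z\psi_z^T$, the lower bound is therefore

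$$\int_Qf\,\Big[\ell\,g(\ell z)\cdot\psi_z(u)-\frac{\ell^2}{2p(x)}\,g(x)^T\Sigma_z\,g(x)+o(\ell^2)\Big]dx.$$

Expand $g(\ell z)=g(x)+\ell\,Dg(x)(z-u)+O(\ell^2)$ and sum over the regions containing $x$. The term of order $\ell$ cancels by (3). Label $y$ thus contributes to $R_\ell(h_\ell)$ at least

$$\int h_\ell(y|x)\,\frac1{\bar N}\sum_{z:\,u\in Q_z}\Big[\psi_z(u)\cdot Dg(x)(z-u)-\frac{g^T\Sigma_zg}{2p}\Big]dx+o(1).$$

We have $z-u=-\psi_z(u)+(z-a_z)+(\bar a(u)-u)$, and the last two terms are orthogonal to $\psi$. Hence $\langle\psi\,(z-u)^T\rangle=-\Sigma^*$. Also $\langle\Sigma_z\rangle=\Sigma^*$. Since $h_\ell\to h$ in $L^1$, the expression converges to

$$\int h(y|x)\Big[-\mathrm{div}(\Sigma^*g)-\frac{g^T\Sigma^*g}{2p}\Big]dx.$$

The supremum over $g$ is the standard dual formula for Fisher information. It equals $\frac12\int p\,\nabla h^T\Sigma^*\nabla h/h$ if $\sqrt{h(y|\cdot)}\in H^1$, and is infinite otherwise. Summing over $y$ proves (a).

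**Part (b).** First let $h$ be smooth and positive near the closure of $\mathcal X$. Take the staircase $h_\ell(\cdot|x)=h(\cdot|\ell\bar a(u))$, and use $q=h(\cdot|\ell a_z)$ in (1). Uniformly,

$$\mathrm{KL}\big(h_\ell(\cdot|x)\,\|\,q\big)=\tfrac12\ell^2\,\psi_z(u)^TF(x)\,\psi_z(u)+O(\ell^3).$$

By (2), $\limsup R_\ell(h_\ell)\le R^*(h)$.

For general $h$ with $R^*(h)<\infty$, dilate slightly about a point of $\mathcal X$, mollify, and mix with a small amount of the uniform label distribution. Dilation is continuous in $H^1$, and $F$ is convex in $(h,\nabla h)$. We thus obtain smooth positive $h^j\to h$ with $\limsup R^*(h^j)\le R^*(h)$. A diagonal sequence, together with (a), proves (b). If $R^*(h)=\infty$, take $h_\ell=h$ and use (a).

**Part (c).** Let $q_z$ attain the minimum in (1), and put $e_z=\int_{\ell Q_z\cap\mathcal X}|h_\ell-q_z|^2$. Pinsker's inequality gives $\sum_ze_z\le C\ell^2$.

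By periodicity only finitely many intersection volumes occur. Overlapping regions inside $\mathcal X$ therefore satisfy $\ell^d|q_z-q_{z'}|^2\le C(e_z+e_{z'})$. By periodicity and connectedness, regions $Q_z$ and $Q_{z'}$ within distance $1$ of each other are joined by a chain of bounded length.

It follows that on any compact subset of $\mathcal X$, for small $\ell$ and $|v|\le\ell$,

$$\int|h_\ell(\cdot|x+v)-h_\ell(\cdot|x)|^2dx\le C\ell^2.$$

Splitting a longer shift into steps gives the bound $C(|v|+\ell)^2$ for all small $v$. The Kolmogorov–Riesz criterion and $0\le h_\ell\le1$ give compactness. □

## B TECHNICAL RESULTS ON FOURIER TRANSFORMS

**Lemma 7** *If $K$ is a polytope, then $|\hat k|\le C\Psi$, with $\Psi$ of the form used in Theorem 5.*

**Proof** By triangulating, it suffices to treat a simplex $\Delta$ with vertices $v_0,\dots,v_d$. Put $t_j=-i\xi\cdot v_j$. The Hermite–Genocchi formula for divided differences gives

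$$\hat1_\Delta(\xi)=\frac{d!\,|\Delta|}{2\pi i}\oint\frac{e^\zeta\,d\zeta}{\prod_j(\zeta-t_j)}.$$

Take as contour the boundary of the union of the unit discs centered at the $t_j$. On it $|e^\zeta|\le e$. On the arc around $t_l$,

$$|\zeta-t_j|\ge\max(1,|t_l-t_j|-1)\ge(1+|t_l-t_j|)/3.$$

The transform of $x1_\Delta$ is $i\nabla\hat1_\Delta$. Differentiation multiplies the integrand by a constant multiple of $\sum_jv_j/(\zeta-t_j)$, which is bounded on the contour. This proves the claim, with the bases $\{v_j-v_l\}_{j\ne l}$. □

**Lemma 8** *Let $K$ be curved. Put $\phi=(d-1)\pi/4$, $s=|\xi|$ and $w(\xi)=\max_K\xi\cdot x-\min_K\xi\cdot x$. For large $s$:*

*(a) $|\hat k(\xi)|\le Cs^{-(d+1)/2}$.*

*(b) $|\hat k(\xi)|\ge s^{-(d+1)/2}\big(c\,|\cos(w(\xi)/2-\phi)|-C/s\big)$.*

*(c) For each $\alpha\in(0,1)$ and $\tau=\frac{d-1}2+\alpha$, there is a finite, even, positive measure $\nu$ that satisfies $|\hat\nu(\xi)|\le Cs^{-\tau}$ and (9).*

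**Proof** Let $\theta=\xi/s$. Let $x_\pm$ be the boundary points with outer normals $\pm\theta$, and let $\kappa_\pm$ be the Gaussian curvatures there. For smooth $g$, stationary phase (Herz, 1962) gives, uniformly in $\theta$,

$$\int_{\partial K}g\,e^{-i\xi\cdot x}dS=\Big(\frac{2\pi}s\Big)^{\frac{d-1}2}\sum_\pm\frac{g(x_\pm)}{\sqrt{\kappa_\pm}}\,e^{-i\xi\cdot x_\pm\pm i\phi}+O\big(s^{-\frac{d+1}2}\big). \tag{11}$$

With $\mathbf n$ the outer normal, the divergence theorem gives

$$\hat1_K=\frac is\int_{\partial K}(\theta\cdot\mathbf n)\,e^{-i\xi\cdot x}dS,\qquad\hat k=\frac is\Big[\int_{\partial K}(\theta\cdot\mathbf n)\,x\,e^{-i\xi\cdot x}dS-\theta\,\hat1_K\Big].$$

Part (a) follows from (11).

For (b), take the component of $\hat k$ along $\theta$. The function $g=(\theta\cdot\mathbf n)(\theta\cdot x)$ is bounded below by a positive constant at both points $x_\pm$, because $0$ is interior to $K$. Thus there are amplitudes $b_\pm$, bounded above and below, with

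$$s^{\frac{d+1}2}|\theta\cdot\hat k|=\big|b_++b_-e^{i(w-2\phi)}\big|+O(1/s)\ge2\sqrt{b_+b_-}\,|\cos(w/2-\phi)|-O(1/s).$$

For (c), note that the difference body $K-K$ is symmetric and curved, and has support function $w$. By (11), its surface measure $\sigma$ satisfies

$$\hat\sigma(\xi)=s^{-\frac{d-1}2}\big[b(\theta)\cos(w(\xi)-\phi)+O(1/s)\big],$$

with $b$ bounded above and below. Let $\chi\ge0$ be smooth, with $\chi(0)=1$ and $\chi(t)=0$ for $t\ge\frac12$. For $j\in\{1,2,3,4\}$ and a choice of sign, define a positive mixture of dilates of $\sigma$ by

$$\hat\nu(\xi)=\int_0^\infty t^{\alpha-1}\chi(t)\,\hat\sigma\big((j\pm t)\xi\big)\,dt.$$

For smooth compactly supported $f$ we have

$$\int_0^\infty t^{\alpha-1}f(t)e^{\pm iwt}dt=\Gamma(\alpha)f(0)e^{\pm i\pi\alpha/2}w^{-\alpha}+O(1/w).$$

Since $w(\xi)$ is comparable to $s$ and $\alpha<1$, this yields

$$\hat\nu(\xi)=s^{-\tau}\big[b'(\theta)\cos\big(jw(\xi)-\phi\pm\pi\alpha/2\big)+o(1)\big], \tag{12}$$

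with $b'$ bounded above and below.

By (b), the first case of (9) holds for large $s$ unless $w(\xi)$ is near $w_0=(d+1)\pi/2$ modulo $2\pi$. It remains to choose $j$ and the sign so that the cosine in (12) is negative at $w_0$.

We claim that $\sum_{j=1}^4\cos(jw_0-\phi)=0$. If $d\not\equiv3\pmod4$, then $e^{iw_0}$ is a nontrivial fourth root of unity and the sum vanishes. If $d\equiv3\pmod4$, every term equals $\cos\phi=0$. Hence some $j$ has $\cos(jw_0-\phi)\le0$. As $0<\pi\alpha/2<\pi/2$, one of the two signs then gives $\cos(jw_0-\phi\pm\pi\alpha/2)<0$.

By continuity, this cosine stays below a negative constant on a fixed neighborhood of $w_0$ modulo $2\pi$. There (12) gives the second case of (9), and elsewhere (b) gives the first. □
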